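# THE EFFECTIVE ORDER OF FRACTIONAL DIFFUSION WITH A RANDOM EXPONENT FIELD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-scale limit of the fractional Laplacian, defined by extension, whose exponent is a random field $s(x)$ on $\mathbb R^N$, $N\ge2$. We assume that the field is Lipschitz, bounded away from $0$ and $1$, invariant in law under the symmetries of $\mathbb Z^N$, and of finite range of dependence, and that its sublevel sets have a sharp percolation threshold $s_c$. On dilates of a Lipschitz domain, the normalized solution operator converges in norm, with overwhelming probability, to the inverse of the spectral fractional Laplacian of constant order $s_*=s_-/(1+s_--s_c)$, where $s_-$ is the essential infimum of the field. In particular, the distribution of the values of $s$ does not determine the effective order. For tracking costs and Lipschitz convex risk measures, the risk-averse optimal controls converge to the optimal control of the deterministic problem of order $s_*$. We verify the assumptions for fields built from independent variables in every dimension $N\ge2$.

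**Key words.** fractional diffusion, random exponent field, stochastic homogenization, percolation, high contrast, risk measures

**AMS subject classifications.** 35B27, 35R11, 49J55, 60K35

## 1. Introduction.

Fractional models with a single exponent agree qualitatively with geophysical electromagnetic data [22], although the ground is far from homogeneous. Antil, Kouri, and Pfefferer [2] treat this exponent as a random number and analyze the resulting risk-averse control problem. They close with two issues: how to match the distribution of the exponent to a given application, and how to handle an exponent that is a random field. Behind both lies the question of which exponent, if any, a heterogeneous medium displays on large scales.

To answer it, we fix a random field $s$ on $\mathbb R^N$ and a bounded Lipschitz domain $\Omega$, and we let $R\to\infty$ in

$$(-\Delta)^{s(\cdot)}\mathsf u=\mathsf z(\cdot/R)\ \text{ in }R\Omega,\qquad \mathsf u=0\ \text{ on }\partial(R\Omega).\tag{1.1}$$

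The operator is that of Antil and Rautenberg [4] and Ceretani and Rautenberg [10]. It is the Dirichlet-to-Neumann map of the extension problem of [9, 21], with weight proportional to $y^{1-2s(x)}$. We write $\mathsf S_R\mathsf z=\mathsf u(R\,\cdot)$.

Suppose that $s$ is Lipschitz, takes values in a compact subset of $(0,1)$, has lattice symmetry and finite range of dependence, and that the sets $\{s\le t\}$ have a sharp percolation transition at $t=s_c$ (Assumption 2.1). Let $s_-$ be its essential infimum. Our main result, Theorem 2.3, provides deterministic numbers $\kappa_R=R^{-2s_*+o(1)}$ such that, in operator norm and with overwhelming probability,

$$\kappa_R\mathsf S_R\to(-\Delta)^{-s_*},\qquad s_*=\frac{s_-}{1+s_--s_c}.\tag{1.2}$$

The formula has a simple explanation. At a large height $y$, vertical currents flow in parallel and use the best columns, of conductivity $y^{1-2s_-}$. Horizontal currents must cross the medium and are limited by bottlenecks of conductivity $y^{1-2s_c}$. A change of the vertical variable turns these two powers into the extension problem of order $s_*$.

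Homogenization of nonlocal operators of fixed order is well developed; see, e.g., [12, 16]. For jump operators of periodic variable order, the limiting order is the minimum of the exponent [13], [15, Ex. 4.3]. Formula (1.2) shows that (1.1) behaves differently whenever $s_c>s_-$. We know of no earlier homogenization result for (1.1), even with a periodic exponent.

That a percolation threshold governs a strongly disordered conductor is the critical path principle of Ambegaokar, Halperin, and Langer [1]. Rigorous versions, such as those of Kozlov [17] and Černý [11], give logarithmic asymptotics of the homogenized conductivity. We need more, because contrast and domain grow together and the energy must be found up to a factor $1+o(1)$. Armstrong and Kuusi [6] developed a theory of homogenization in high contrast, and Armstrong, Kuusi, and Loher [7] bounded the homogenization length by a power of the coarse-grained ellipticity ratio. In our problem the pointwise contrast at the relevant heights can be an arbitrarily large power of $R$. It must be reduced before a bound of that type is useful.

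Our contributions are as follows.

*Reduction of the contrast.* We construct local averages and a partition of unity adapted to all sublevel sets of $s$ at once. They lower the effective contrast to $R^{o(1)}$ (Lemma 4.1). Coarsening on a single percolation cluster appears in [5].

*Homogenization at scale $R^{o(1)}$.* Proposition 5.1 shows that the resulting upper and lower energy bounds meet at a subpolynomial scale. The use of dual subadditive quantities comes from [8], and the selection of a good scale follows the strategy of [6]; see also [7]. Our quantities differ from theirs, so we give a full proof.

*Concentration at the critical level.* The horizontal energy is carried by the points where $s$ is close to $s_c$ (section 5.2). This is why the limit is an exact power of the Laplacian.

*Scaling limit and control.* We prove (1.2) and deduce the convergence of risk-averse controls for tracking costs and Lipschitz convex risk measures (Theorem 3.1).

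Section 2 states the assumptions and the main theorem, and section 3 treats the control problem. Sections 4 and 5 analyze one horizontal slice of the extension. Section 6 completes the proof, and section 7 gives examples.

## 2. The fractional equation in a random medium.

Let $N\ge2$, let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, and let $-\Delta$ be its Dirichlet Laplacian. We set $Q_\lambda(x)=x+[-\lambda,\lambda]^N$ and $Q_\lambda=Q_\lambda(0)$. Distances, diameters, and neighborhoods refer to the maximum norm. The symbol $\|\cdot\|$ denotes an unweighted $L^2$ norm or the associated operator norm.

Constants $c,C>0$ do not depend on $R$, which is always large. The probability space $(\Sigma,\mathcal F,\mathbb P)$ is complete. Events indexed by $R$ have *overwhelming probability* if they fail with probability $O(R^{-k})$ for every $k$.

**Assumption 2.1.** The random field $s$ has the following properties.

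(A1) It takes values in $[s_-,s_+]\subset(0,1)$ and is Lipschitz with a deterministic constant. Moreover, $\mathbb P(\min_{[0,1]^N}s<s_-+\eta)>0$ for every $\eta>0$.

(A2) Its law is invariant under integer translations and under permutations and sign changes of the coordinates. It has a finite range of dependence.

(A3) There is $s_c\in[s_-,s_+]$ such that, for each fixed $t\ne s_c$, the following holds with probability $1-O(\ell^{-k})$ for every $k$, as the integer $\ell\to\infty$.

- If $t<s_c$, then $\{s\le t\}\cap Q_{4\ell}$ contains no path of diameter at least $\ell$.
- If $t>s_c$, then $\{s\le t\}\cap Q_\ell$ contains a path of diameter at least $\ell$. Any two paths of diameter at least $\ell$ in $\{s\le t\}\cap Q_{4\ell}$ are joined by a path in $\{s\le t\}\cap Q_{5\ell}$.

Nothing is assumed at $t=s_c$, and no uniformity is required as $t\to s_c$. We put

$$\nu=1+s_--s_c,\qquad s_*=s_-/\nu,$$

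and note that $s_-\le s_*\le s_c$.

Following [10], let

$$w(x,y)=d_{s(x)}^{-1}\,y^{1-2s(x)},\qquad d_s=2^{1-2s}\,\Gamma(1-s)/\Gamma(s).$$

Let $\mathbb V_R$ be the completion of $C_c^\infty(R\Omega\times[0,\infty))$ in the norm $(\int w|\nabla U|^2)^{1/2}$. Since $w\le C(y^{1-2s_-}+y^{1-2s_+})$, it contains all products $f(x)\zeta(y)$ with $f\in H_0^1(R\Omega)$ and $\zeta\in C_c^\infty[0,\infty)$. Equation (1.1) means that $\mathsf u=U(\cdot,0)$, where $U\in\mathbb V_R$ satisfies

$$\int_{R\Omega\times(0,\infty)}w\,\nabla U\cdot\nabla\Phi=\int_{R\Omega}\mathsf z(x/R)\,\Phi(x,0)\,dx\qquad\forall\,\Phi\in\mathbb V_R.\tag{2.1}$$

**Proposition 2.2.** *Under* (A1), *problem* (2.1) *is uniquely solvable for $\mathsf z\in L^2(\Omega)$. The operator $\mathsf S_R$ is self-adjoint on $L^2(\Omega)$, and $\|\mathsf S_R\|\le CR^2$. For every cube $B$ of side $\lambda\ge1$ and every $U\in\mathbb V_R$, extended by zero,*

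$$\min_{t\in\mathbb R}\int_B|U(x,0)-t|^2dx\le C\lambda^2\int_{B\times(0,2)}w|\nabla U|^2.\tag{2.2}$$

*Proof.* For smooth $U$ and $1<y<2$, the Cauchy–Schwarz inequality gives $|U(x,0)-U(x,y)|^2\le C\int_0^2w|\partial_yU|^2$. At these heights $w\ge c$. Poincaré's inequality on $B$ then yields (2.2), and Friedrichs' inequality yields $\|U(\cdot,0)\|^2\le CR^2\int w|\nabla U|^2$. The Riesz representation theorem gives the rest. ∎

**Theorem 2.3** (effective order). *Let Assumption* 2.1 *hold. There are deterministic numbers $\kappa_R=R^{-2s_*+o(1)}$, independent of $\Omega$, and events $\mathcal G_R$ of overwhelming probability such that*

$$\varepsilon_R:=\sup_{\mathcal G_R}\big\|\kappa_R\mathsf S_R-(-\Delta)^{-s_*}\big\|\to0\qquad\text{as }R\to\infty.$$

*In particular, $\|\kappa_R\mathsf S_R-(-\Delta)^{-s_*}\|\to0$ in $L^p(\mathbb P)$ for every $p<\infty$, and almost surely along integer $R$.*

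The proof occupies sections 4–6.

*Remark* 2.4 (Helmholtz equation). Suppose that $k^2$ is not an eigenvalue of $(-\Delta)^{s_*}$. By a Neumann series argument, the normalized Helmholtz equation $\mathsf u=\kappa_R\mathsf S_R(\mathsf z+k^2\mathsf u)$ is uniquely solvable on $\mathcal G_R$ for large $R$. Its solution operator converges in norm to $((-\Delta)^{s_*}-k^2)^{-1}$.

## 3. The optimal control problem.

Let $\mathsf Z_{\rm ad}\subset L^2(\Omega)$ be nonempty, closed, convex, and bounded. Let $\mathsf u_d\in L^2(\Omega)$ and $\mu>0$. We minimize over $\mathsf Z_{\rm ad}$ the functionals

$$J_R(\mathsf z)=\mathcal R_R\Big(\tfrac12\|\kappa_R\mathsf S_R\mathsf z-\mathsf u_d\|^2\Big)+\tfrac\mu2\|\mathsf z\|^2,\qquad J_*(\mathsf z)=\tfrac12\|(-\Delta)^{-s_*}\mathsf z-\mathsf u_d\|^2+\tfrac\mu2\|\mathsf z\|^2.$$

The first is the random-field counterpart of the problem in [2]. The second is a deterministic problem of the type analyzed and discretized in [3].

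**Theorem 3.1** (convergence of optimal controls). *Let Assumption* 2.1 *hold, and fix $p\in[1,\infty)$ and $k\ge0$. Let $\mathcal R_R:L^p(\mathbb P)\to\mathbb R$ be convex, monotone, and translation equivariant, with $\mathcal R_R(0)=0$ and Lipschitz constant at most $CR^k$. Then $J_R$ and $J_*$ have unique minimizers $\bar{\mathsf z}_R$ and $\bar{\mathsf z}_*$. Moreover, $\bar{\mathsf z}_R\to\bar{\mathsf z}_*$ in $L^2(\Omega)$ and $\min J_R\to\min J_*$.*

*Proof.* Both functionals are continuous and strongly convex, so the minimizers exist and are unique. By Proposition 2.2 and Theorem 2.3, the two tracking terms differ on $\mathsf Z_{\rm ad}$ by at most $C\varepsilon_R+CR^4\mathbf 1_{\Sigma\setminus\mathcal G_R}$. The properties of $\mathcal R_R$ give

$$\sup_{\mathsf Z_{\rm ad}}|J_R-J_*|\le C\varepsilon_R+CR^{4+k}\,\mathbb P(\Sigma\setminus\mathcal G_R)^{1/p}\to0.$$

Finally, $\frac\mu2\|\bar{\mathsf z}_R-\bar{\mathsf z}_*\|^2\le J_*(\bar{\mathsf z}_R)-J_*(\bar{\mathsf z}_*)\le2\sup|J_R-J_*|$. ∎

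The theorem covers the expectation, the mean-plus-semideviation, and the conditional value-at-risk, even at confidence level $1-R^{-k}$. It does not cover the entropic or worst-case risk.

## 4. The coarse-grained problem.

For a fixed integer $i$, put $\gamma=1/i$ and $\ell=\lceil R^{1/i}\rceil$. For large $R$, the events in (A3) at the levels $s_c-\gamma$ and $s_c+\gamma,s_c+2\gamma,\dots,s_c+1$ hold together with probability at least $1-R^{-i}$. We let $i=i(R)$ tend to infinity sufficiently slowly. Then $\gamma\to0$, $\ell\to\infty$, $\ell=R^{o(1)}$, and these events hold together with overwhelming probability.

In sections 4 and 5 we measure lengths in units of $\ell$, which we call *lattice units*. Set

$$\hat s(x)=s(\ell x),\qquad \sigma(x)=d_{\hat s(x)}^{-1}\,y^{-2(\hat s(x)-s_c)},\qquad h=\frac1{\ell\log R}.$$

The height $y\in[1,R^{2/\nu}]$ is a parameter, and all estimates are uniform in it. The field $\hat s$ satisfies (A2) with range of dependence at most $1$. Also $R^{-C}\le\sigma\le R^C$ and $|\nabla\log\sigma|\le C/h$.

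### 4.1. Averages and a partition of unity.

A path is *long* if its diameter is at least $1$. Its *level* is the maximum of $\hat s$ on it. A site $a\in\mathbb Z^N$ is *good* if:

(G1) some long path in $Q_1(a)$ has level at most $s_c+\gamma$;

(G2) every long path in $Q_4(a)$ has level greater than $s_c-\gamma$;

(G3) for every $t$, any two long paths in $Q_4(a)$ of level at most $t$ are joined in $Q_5(a)$ by a path of level at most $t+2\gamma$.

A site is *regular* if all sites within distance $3$ are good. By the choice of $\gamma$ and $\ell$, a given site is regular with overwhelming probability.

We call the paths in (G1) the *anchor paths* of $a$. Let $A_a$ be the open $h$-neighborhood of their union, or $Q_1(a)$ if there are none. Let $[u]_a$ be the mean of $u$ over $A_a$, and let $\bar u$ be the piecewise multilinear interpolant of the values $[u]_a$.

Next, let $W_a$ be the set of points at which some long path in $Q_2(a)$ attains its level. Let $W_a^h$ be its open $h$-neighborhood, and define

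$$\chi_a^0(x)=\Big(1-\frac1h\inf_\Gamma\int_\Gamma\mathbf 1_{W_a^h}\Big)_+,\qquad \chi_a=\frac{\chi_a^0}{\sum_{a'}\chi_{a'}^0},\qquad g=\sum_a|\nabla\chi_a|.$$

The infimum runs over polygonal paths from $Q_1(a)$ to $x$, and the integral is with respect to arc length.

Clearly $\chi_a^0=1$ on $Q_1(a)$. A path from $Q_1(a)$, stopped when it first meets $\partial Q_2(a)$, is long. It therefore contains a point of $W_a$ and spends length at least $h$ in $W_a^h$. Hence $\chi_a^0$ is supported in $Q_2(a)$. It is also $h^{-1}$-Lipschitz and locally constant off the closure of $W_a^h$.

Thus $\{\chi_a\}$ is a partition of unity with $g\le C/h$. On $Q_2(a)$, the function $g$ vanishes a.e. outside the closures of the sets $W_{a'}^h$ with $|a'-a|\le3$. These constructions are independent of $y$ and commute with the symmetries in (A2).

**Lemma 4.1** (reduction of the contrast). *There is a deterministic $K=R^{o(1)}$, with $K\to\infty$, such that for every regular site $a$ and $u\in H^1(Q_{10}(a))$,*

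$$\sup_{Q_{1/2}(a)}|\nabla\bar u|^2\le K\int_{Q_{10}(a)}\min(\sigma,1)^2|\nabla u|^2,\tag{4.1}$$

$$\sigma g^2\le K\ \text{ a.e. on }Q_2(a),\qquad\int_{Q_2(a)}\sigma g^2|u-[u]_a|^2\le K\int_{Q_{10}(a)}\sigma|\nabla u|^2.\tag{4.2}$$

*At an arbitrary site these bounds hold with $R^C$ in place of $K$, and*

$$\int_{Q_{1/2}(a)}|u-\bar u|^2\le K\int_{Q_{10}(a)}|\nabla u|^2.\tag{4.3}$$

*Proof.* We take $K=h^{-C}R^{C\gamma}$. Since $|A_{a'}|\ge h^N$, the statements about arbitrary sites follow from Poincaré's inequality on $Q_{10}(a)$.

Suppose that $x$ and $x'$ are joined in $Q_8(a)$ by a path of level at most $t$. They are then joined by a chain of at most $Ch^{-N}$ points of this path, with steps at most $2h$. On the cubes of radius $3h$ about these points, $\sigma\ge cy^{-2(t-s_c)}$. Poincaré's inequality on these overlapping cubes gives

$$\int_{Q_{3h}(x)}\int_{Q_{3h}(x')}|u(\xi)-u(\xi')|^2d\xi'd\xi\le h^{-C}\int_{Q_{10}(a)\cap\{\sigma\ge cy^{-2(t-s_c)}\}}|\nabla u|^2.\tag{4.4}$$

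Let $a$ be regular. Applying (G3) to neighboring sites shows that all anchor paths of sites within distance $3$ of $a$ are joined in $Q_8(a)$ at level at most $s_c+3\gamma$. Each $A_{a'}$ is covered by $Ch^{-N}$ cubes $Q_{3h}(x)$ centered on anchor paths. Summing (4.4) over these cubes bounds $|[u]_a-[u]_{a'}|^2$ and proves (4.1).

Now let $x\in W_{a'}$ with $|a'-a|\le3$. It lies on a long path of level $\hat s(x)$. By (G2), $\hat s(x)>s_c-\gamma$, so $\sigma\le Cy^{2\gamma}$ on $Q_{3h}(x)$. This proves the first bound in (4.2).

By (G3) with $t=\hat s(x)+2\gamma$, the point $x$ is joined to the anchor paths of $a'$, and hence to those of $a$, at level at most $\hat s(x)+4\gamma$. Therefore (4.4) gives

$$\sigma(x)\int_{Q_{3h}(x)}|u-[u]_a|^2\le h^{-C}y^{8\gamma}\int_{Q_{10}(a)}\sigma|\nabla u|^2.$$

At most $Ch^{-N}$ such cubes cover the set in $Q_2(a)$ where $g\neq0$. This proves the second bound. ∎

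Let $\mathcal If=\sum_af(a)\chi_a$ and $X=\sum_aa\chi_a$. Since $\sum_a\nabla\chi_a=0$, we have $|\nabla X|\le Cg$. For the same reason, for smooth $f$ and $p\in\mathbb R^N$,

$$|\nabla\mathcal If-\nabla(p\cdot X)|\le Cg\sup_{Q_5(a)}|\nabla f-p|\quad\text{a.e. on }Q_2(a).\tag{4.5}$$

### 4.2. Resistance and conductance matrices.

We define the coarse gradient $D_au$ and the coarse flux $F_aj$ by

$$D_au=\int_{Q_{1/2}(a)}\nabla\bar u,\qquad p\cdot F_aj=\int\chi_a\,j\cdot\nabla(p\cdot X)\quad(p\in\mathbb R^N).$$

For a lattice cube $\Lambda\subset\mathbb Z^N$, let $D_\Lambda$ and $F_\Lambda$ be their averages over $a\in\Lambda$. Put $\rho_\Lambda=20^{-N}\sum_{a\in\Lambda}\mathbf 1_{Q_{10}(a)}$, and let $\Lambda^+$ be the interior of its support. Then $20^{-N}\le\rho_\Lambda\le1$ a.e. on $\Lambda^+$. The functions $\rho_\Lambda$ sum to $1$ a.e. over any partition of $\mathbb Z^N$. Set

$$E_\Lambda(u)=\frac1{|\Lambda|}\int\rho_\Lambda\sigma|\nabla u|^2,\qquad E_\Lambda^*(j)=\frac1{|\Lambda|}\int\rho_\Lambda\sigma^{-1}|j|^2.$$

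We define symmetric nonnegative matrices by

$$q\cdot\mathbf r(\Lambda)q=\max_{u\in H^1(\Lambda^+)}\{2q\cdot D_\Lambda u-E_\Lambda(u)\},\tag{4.6}$$

$$p\cdot\mathbf c(\Lambda)p=\max_{j\in L^2(\Lambda^+)^N,\ \operatorname{div}j=0}\{2p\cdot F_\Lambda j-E_\Lambda^*(j)\}.\tag{4.7}$$

They depend only on the restriction of $\hat s$ to $\Lambda^+$. The maximizer in (4.6) satisfies $E_\Lambda(u)=q\cdot D_\Lambda u=q\cdot\mathbf r(\Lambda)q$, and similarly in (4.7). All admissible $u$ and $j$ satisfy

$$|D_\Lambda u|^2\le|\mathbf r(\Lambda)|\,E_\Lambda(u),\qquad|F_\Lambda j|^2\le|\mathbf c(\Lambda)|\,E_\Lambda^*(j),\tag{4.8}$$

where vectors carry the Euclidean norm and matrices the spectral norm.

Restricting competitors shows that both matrices are *subadditive*: each is at most its average over a partition of $\Lambda$ into equal subcubes. By Lemma 4.1, their norms are therefore at most $CK$ if all sites of $\Lambda$ are regular. Likewise, their norms in any fixed $L^p(\mathbb P)$, $p<\infty$, are at most $CK$ for large $R$.

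Let $\square_k$ be the centered lattice cube of side $3^k$. By symmetry,

$$\mathbb E\,\mathbf r(\square_k)=r_k\,\mathrm{Id},\qquad\mathbb E\,\mathbf c(\square_k)=c_k\,\mathrm{Id},$$

and $r_k,c_k$ are nonincreasing in $k$. Moreover,

$$c/K\le r_k\le CK.\tag{4.9}$$

For the lower bound, note that $|\bar X(x)-x|\le C$. Hence $e_1\cdot D_{\square_k}X_1\ge1/2$ for large $k$, while $\mathbb E\,E_{\square_k}(X_1)\le CK$. It remains to test (4.6) with a multiple of $X_1$ and to use monotonicity in $k$.

## 5. Estimates at a subpolynomial scale.

Set $n=\lceil(\log K\log R)^{1/2}\rceil$. Then $3^n=R^{o(1)}$ and $n/\log K\to\infty$.

### 5.1. Matching the two energy bounds.

**Proposition 5.1.** *Uniformly in $y\in[1,R^{2/\nu}]$, we have $r_nc_n\le1+o(1)$.*

*Proof.* Suppose that $r_nc_n\ge1+\epsilon$ for some $\epsilon>0$ along a sequence $R\to\infty$, $y=y(R)$.

*Step 1: choice of a scale.* Let $\alpha_k$ and $\beta_k$ be the $L^{8N}(\mathbb P)$ norms of $N^{-1}\operatorname{tr}\mathbf r(\square_k)$ and $N^{-1}\operatorname{tr}\mathbf c(\square_k)$. They are nonincreasing, at most $CK$, and satisfy $1+\epsilon\le\alpha_k\beta_k\le K^3$ for $k\le n$.

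Put $\delta=6n^{-1}\log K$, so that $\delta\to0$. Let $m$ maximize $e^{\delta k}\alpha_k\beta_k$ over $0\le k\le n$. Comparison with $k=n$ gives $m\ge n/2$. Thus $L=3^m$ grows faster than every power of $K$. By maximality and monotonicity,

$$\alpha_m\le\alpha_{m-i}\le e^{\delta i}\alpha_m,\qquad\beta_m\le\beta_{m-i}\le e^{\delta i}\beta_m\qquad(0\le i\le m).\tag{5.1}$$

Fix $i$ and $i'$. The matrix $\mathbf r(\square_{m-i})$ is at most an average of $3^{Ni'}$ translates of $\mathbf r(\square_{m-i-i'})$. These split into $2^N$ families of independent matrices. By the Marcinkiewicz–Zygmund inequality, their average is within $C3^{-Ni'/2}\alpha_{m-i-i'}$ of its mean in $L^{8N}(\mathbb P)$. The mean is at most $\alpha_{m-i-i'}\mathrm{Id}$.

Letting $R\to\infty$ and then $i'\to\infty$, we get $(|\mathbf r(\square_{m-i})|/\alpha_m-1)_+\to0$ in $L^{8N}(\mathbb P)$. On the other hand, the mean eigenvalue of $\mathbf r(\square_{m-i})/\alpha_m$ has $L^{8N}$ norm at least $1$. It must therefore tend to $1$ in probability, and so must every eigenvalue. The same argument applies to $\mathbf c$. Thus, for each fixed $i$,

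$$\mathbf r(\square_{m-i})/\alpha_m\to\mathrm{Id},\qquad\mathbf c(\square_{m-i})/\beta_m\to\mathrm{Id}\quad\text{in probability}.$$

Call the $3^{Ni}$ triadic subcubes of $\square_m$ of side $3^{m-i}$ the cubes of *depth* $i$. Let $M_i$ be the maximum of $|\mathbf r(\Lambda)|/\alpha_m$ and $|\mathbf c(\Lambda)|/\beta_m$ over them. By (5.1), the $L^{8N}$ norm of $M_i$ is at most $C3^{i/8}e^{\delta i}\le C3^{i/4}$.

Using Markov's inequality, we can therefore fix for each $R$ a realization in which all sites of $\square_m$ are regular, such that

$$\frac{\mathbf r(\square_m)}{\alpha_m}\to\mathrm{Id},\quad\frac{\mathbf c(\square_m)}{\beta_m}\to\mathrm{Id},\quad M_i\to1\ \text{ for each }i,\quad\sum_{i=0}^m3^{-i/4}M_i^{1/2}\le C.\tag{5.2}$$

*Step 2: equidistribution.* Let $u$ and $j$ be the maximizers on $\square_m$ for $q=e_1/\sqrt{\alpha_m}$ and $p=e_1/\sqrt{\beta_m}$. For $\Lambda$ of depth $i$, put $v_\Lambda=D_\Lambda u/\sqrt{\alpha_m}$. By (4.8), $|v_\Lambda|^2\le M_iE_\Lambda(u)$.

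The averages of $E_\Lambda(u)$ and of $e_1\cdot v_\Lambda$ over these cubes both equal $q\cdot\mathbf r(\square_m)q$, which tends to $1$. For fixed $i$, the average of $|v_\Lambda-e_1|^2$ therefore tends to $0$. It follows that $\liminf E_\Lambda(u)\ge1$ for each $\Lambda$, and hence $E_\Lambda(u)\to1$. Arguing likewise for $j$, we obtain for each cube of fixed depth

$$D_\Lambda u/\sqrt{\alpha_m}\to e_1,\quad F_\Lambda j/\sqrt{\beta_m}\to e_1,\quad E_\Lambda(u)\to1,\quad E_\Lambda^*(j)\to1.\tag{5.3}$$

*Step 3: compactness.* Let $\mathcal Q=(-\frac12,\frac12)^N$, and add a constant to $u$ so that $\bar u$ has mean zero on $L\mathcal Q$. For $x\in\mathcal Q$, set

$$\tilde u(x)=\frac{\bar u(Lx)}{L\sqrt{\alpha_m}},\qquad\tilde F(x)=\frac{F_aj}{\sqrt{\beta_m}}\quad\text{if }Lx\in Q_{1/2}(a).$$

Let $\mathsf A_i$ denote averaging on the triadic subcubes of $\mathcal Q$ of side $3^{-i}$. We have $\|\psi-\mathsf A_i\psi\|\le C3^{-i/4}\|\psi\|_{H^{1/4}}$. Telescoping gives

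$$\|f\|_{H^{-1/4}(\mathcal Q)}\le CL^{-1/4}\|f\|+C\sum_{i=0}^m3^{-i/4}\|\mathsf A_if\|.$$

For $f=\nabla\tilde u$ and $f=\tilde F$, (4.8) gives $\|\mathsf A_if\|^2\le2M_i$. Lemma 4.1 gives $\|f\|\le CK$, because $\alpha_m,\beta_m\ge c/K$. By (5.2), both sequences are bounded in $H^{-1/4}$. By (5.3) and the density of triadic step functions in $H^{1/4}$, both converge weakly to $e_1$.

Expansion in a cosine series shows that $\|\tilde u\|_{H^{3/4}}\le C\|\nabla\tilde u\|_{H^{-1/4}}$. Hence $\tilde u\to x_1$ strongly in $H^{1/4}$. Fix $\phi\in C_c^\infty(\mathcal Q)$ with $\phi\ge0$ and $\int\phi=1$. Then

$$-\int_{\mathcal Q}\tilde u\,\nabla\phi\cdot\tilde F\to-\int_{\mathcal Q}x_1\partial_1\phi=1.\tag{5.4}$$

*Step 4: a div–curl argument.* Let $\Phi=\mathcal I[\phi(\cdot/L)]$. Since $\operatorname{div}j=0$,

$$\int\Phi\,\nabla u\cdot j=-\sum_{a\in\square_m}\int\chi_a\,u\,j\cdot\nabla\Phi.$$

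By Lemma 4.1 and Poincaré's inequality for $\bar u$,

$$\sum_{a\in\square_m}\Big(\sup_{Q_{1/2}(a)}|\nabla\bar u|^2+L^{-2}[u]_a^2+\Big(\int_{Q_2(a)}g|j|\Big)^2\Big)\le CKL^N.\tag{5.5}$$

We make three replacements in the term indexed by $a$.

1. Replace $u$ by $[u]_a$, using $|\nabla\Phi|\le Cg/L$ and (4.2).
2. Replace $\nabla\Phi$ by $\nabla(p_a\cdot X)$, where $p_a=L^{-1}\nabla\phi(a/L)$. By (4.5), the two differ by at most $Cg/L^2$. The term is now $[u]_a\,p_a\cdot F_aj$.
3. Replace $[u]_ap_a$ by $L^{-1}\int_{Q_{1/2}(a)}\bar u(x)\nabla\phi(x/L)\,dx$. The two differ by at most $CL^{-1}\sup_{Q_{1/2}(a)}|\nabla\bar u|+CL^{-2}|[u]_a|$.

By the Cauchy–Schwarz inequality and (5.5), each replacement changes the sum by $O(KL^{N-1})$. With (5.4), we obtain

$$L^{-N}\int\Phi\,\nabla u\cdot j=(1+o(1))\sqrt{\alpha_m\beta_m}+O(K/L).$$

The left side is at most $\frac12L^{-N}\int\Phi(\sigma|\nabla u|^2+\sigma^{-1}|j|^2)$. This tends to $\int\phi=1$ by (5.3), because $\Phi$ differs from $\sum_a\phi(a/L)\rho_{\{a\}}$ by $O(1/L)$. Thus $\alpha_m\beta_m\le1+o(1)$, a contradiction. ∎

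### 5.2. Concentration at the critical level.

The next lemma is a continuum analogue of the weight-independent bounds for scaled projections in linear algebra [20].

**Lemma 5.2.** *Let $\mathcal D$ be a cube of side $M\ge10$. Let $\omega>0$ be measurable, with $\omega(x)\le C_0\omega(x')$ whenever $x,x'\in\mathcal D$ are within distance $10$. Let $\Pi$ be the orthogonal projection of $L^2(\mathcal D,\omega\,dx)^N$ onto $\nabla H^1(\mathcal D)$. Then, with $C=C(N,C_0)$,*

$$\|\Pi G\|\le CM^N\|G\|,\qquad\|\omega\,\Pi G\|\le CM^N\|\omega G\|.$$

*Proof.* Fix $x_0\in\mathcal D$ and write $B_\lambda=Q_\lambda(x_0)\cap\mathcal D$. Suppose first that $G$ is supported in $B_1$ with $\|G\|=1$, and let $\nabla u=\Pi G$. From $\int\omega|\nabla u|^2\le\int\omega|G|^2$ we get $\int_{B_5}|\nabla u|^2\le C$. Normalize $u$ to have mean zero on $B_5$.

Outside $B_1$, the function $u$ solves $\operatorname{div}(\omega\nabla u)=0$ with zero Neumann data on $\partial\mathcal D$. De Giorgi's local bound, after even reflection across $\partial\mathcal D$, gives $|u|\le C_1$ on $B_4\setminus B_2$.

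Truncating $u$ at $\pm C_1$ outside $B_2$ does not increase $\int\omega|\nabla u-G|^2$. By uniqueness of the projection, $|u|\le C_1$ on $\mathcal D\setminus B_2$. Caccioppoli's inequality on unit cubes now yields $\|\nabla u\|^2\le CM^N$.

A general $G$ splits into $CM^N$ such pieces with disjoint supports. This proves the first bound. The second follows by duality from $\int\omega\,\Pi G\cdot H=\int\omega G\cdot\Pi H$. ∎

**Corollary 5.3.** *Let $y\ge R^{1/2}$, and let $\Lambda$ be a translate of $\square_n$ whose sites are all regular. Let $\varphi$ be continuous and positive on $[s_-,s_+]$, with $\varphi(s_c)=1$. Then, for all $v\in H^1(\Lambda^+)$ and $q\in\mathbb R^N$,*

$$2q\cdot D_\Lambda v\le\frac1{|\Lambda|}\int\rho_\Lambda\,\varphi(\hat s)\,\sigma|\nabla v|^2+(1+o(1))\,q\cdot\mathbf r(\Lambda)q+o(1)\,r_n|q|^2.$$

*The $o(1)$ terms are deterministic and may depend on $\varphi$.*

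*Proof.* Put $\omega=\rho_\Lambda\sigma$. By (4.1) and the Riesz theorem,

$$|\Lambda|\,q\cdot D_\Lambda v=\int\min(\sigma,1)H\cdot\nabla v\quad\text{for all }v,$$

for some $H$ with $\|H\|\le R^{o(1)}|q|$. The maximizer $u$ in (4.6) thus satisfies $\nabla u=\Pi G$, where $G=\min(\sigma,1)H/\omega$. Note that $|G|+|\omega G|\le C|H|$.

After dilation by $1/h$, Lemma 5.2 applies with $M=R^{o(1)}$. It gives

$$\int_{\Lambda^+}(1+\sigma^2)|\nabla u|^2\le R^{o(1)}|q|^2.$$

Fix $\eta>0$. Where $|\hat s-s_c|>\eta$, we have $\sigma\le Cy^{-2\eta}(1+\sigma^2)$. With (4.9), this gives

$$\int_{\{|\hat s-s_c|>\eta\}}\omega|\nabla u|^2\le R^{-\eta+o(1)}r_n|q|^2.\tag{5.6}$$

Finally,

$$2|\Lambda|\,q\cdot D_\Lambda v=2\int\omega\nabla u\cdot\nabla v\le\int\omega\varphi(\hat s)|\nabla v|^2+\int\omega\varphi(\hat s)^{-1}|\nabla u|^2.$$

We estimate the last integral by (5.6) and the identity $E_\Lambda(u)=q\cdot\mathbf r(\Lambda)q$. Since $\eta$ is arbitrary, the claim follows. ∎

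## 6. The rescaled extended problem.

### 6.1. Choice of the vertical scale.

Let $\bar w(y)=\mathbb E\int_{[0,1]^N}w(x,y)\,dx$. By (A1), for every $\eta>0$,

$$c_\eta\,y^{1-2s_--2\eta}\le\bar w(y)\le Cy^{1-2s_-}\qquad(y\ge1).$$

The number $r_n=r_n(y)$ is continuous in $y$ and satisfies (4.9). The intermediate value theorem gives $Y\in[1,R^{2/\nu}]$ with

$$Y^{3-2s_c}=R^2\,r_n(Y)\,\bar w(Y).\tag{6.1}$$

The same bounds force $Y=R^{1/\nu+o(1)}$. From now on $y=Y$. We set

$$C_*=\nu^{1-2s_*}d_{s_*},\qquad\kappa_R=C_*\,\bar w(Y)/Y=R^{-2s_*+o(1)}.$$

In *macroscopic units*, in which the domain is $\Omega$, define

$$s_R(x)=s(Rx),\qquad\pi_R(x)=w(Rx,Y)/\bar w(Y),\qquad\sigma_R(x)=r_n\,\sigma(Rx/\ell).$$

For $V(x,t)=U(Rx,Yt)$, identity (6.1) gives $\int w|\nabla U|^2=R^NY^{-1}\bar w(Y)\,\mathcal E_R(V)$, where

$$\mathcal E_R(V)=\int_0^\infty\!\!\int_\Omega t^{1-2s_R}\big(\pi_R|\partial_tV|^2+\sigma_R|\nabla_xV|^2\big)\,dx\,dt.$$

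Writing $V(t)=V(\cdot,t)$, we thus have

$$C_*^{-1}(\kappa_R\mathsf S_R\mathsf z,\mathsf z)=\sup_V\{2(\mathsf z,V(0))-\mathcal E_R(V)\}.\tag{6.2}$$

Put $\theta=(1+s_--s_+)/\nu\in(0,1]$ and $b=\frac14\min(s_*,\theta)$. For each fixed $\eta>0$,

$$\sigma,\ \sigma_R\ge R^{-2+2\theta-o(1)},\qquad\pi_R\le R^{o(1)},\qquad\pi_R=o(1)\ \text{ on }\{s_R>s_-+\eta\}.\tag{6.3}$$

Partition $\mathbb Z^N$ into triadic *blocks* of side $3^n$. Group these into triadic *boxes* of side between $R^b/3$ and $R^b$. We identify a box with the union of its cubes $Q_{1/2}(a)$, so that its macroscopic side is $R^{b-1+o(1)}$. Let $P$ denote averaging on boxes.

Let $\mathcal G_R$ be the event that every box within $R^2$ lattice units of the origin has these properties:

- all its sites are regular;
- the averages of $\mathbf r(\Lambda)$ and $\mathbf c(\Lambda)$ over its blocks are within $R^{-b/2}$ of $r_n\mathrm{Id}$ and $c_n\mathrm{Id}$;
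- $|P\pi_R-1|\le R^{-b/2}$ on the box.

These averages involve $R^{Nb-o(1)}$ finitely dependent terms, whose $L^p(\mathbb P)$ norms are at most $R^{o(1)}$. Their fluctuations are therefore at most $R^{-b+o(1)}$ in each fixed $L^p(\mathbb P)$. By Markov's inequality and a union bound, $\mathcal G_R$ has overwhelming probability.

On $\mathcal G_R$, (6.3) implies that for every continuous $\varphi$,

$$P[\pi_R\,\varphi(s_R)]\to\varphi(s_-)\quad\text{uniformly on bounded sets}.\tag{6.4}$$

For the rest of this section, $R\to\infty$ along an arbitrary sequence, with an arbitrary realization in $\mathcal G_R$ for each $R$. Functions on $\Omega$ are extended by zero.

### 6.2. The horizontal energy.

Write $H_R(v)=\int\sigma_R|\nabla v|^2$.

**Proposition 6.1.** *Let $\varphi$ be continuous and positive on $[s_-,s_+]$.*

(i) *For all $v\in H_0^1(\Omega)$, we have $\|v-Pv\|^2\le R^{-b}H_R(v)$.*

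(ii) *If $v_R\in H_0^1(\Omega)$ and $H_R(v_R)$ is bounded, then $(v_R)$ is precompact in $L^2$. If moreover $v_R\to v$, then $v\in H_0^1(\Omega)$ and*

$$\varphi(s_c)\|\nabla v\|^2\le\liminf\int\varphi(s_R)\,\sigma_R|\nabla v_R|^2.$$

(iii) *There are linear maps $f\mapsto f_R$ on $C_c^\infty(\Omega)$, independent of $\varphi$, with the following properties. For each $f$ and large $R$, we have $f_R\in H_0^1(\Omega)$ and $\|f_R-f\|^2\le R^{-b}$. Moreover,*

$$\int\varphi(s_R)\,\sigma_R|\nabla f_R|^2\to\varphi(s_c)\|\nabla f\|^2.$$

*Proof.* We may assume that $\varphi(s_c)=1$. In macroscopic units, (4.1), (4.3), (4.9), and (6.3) give

$$\|\nabla\bar v\|^2\le R^{o(1)}H_R(v),\qquad\|v-\bar v\|^2\le R^{-2+o(1)}\|\nabla v\|^2\le R^{-2\theta+o(1)}H_R(v).\tag{6.5}$$

Poincaré's inequality for $\bar v$ on boxes now proves (i).

For (ii), average Corollary 5.3 over the blocks of a box, optimize in $q$, and sum over boxes. This yields

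$$\|P\nabla\bar v\|^2\le(1+o(1))\int\varphi(s_R)\,\sigma_R|\nabla v|^2.$$

Let $v^*$ be the convolution of $\bar v$ with a standard mollifier of radius $R^{-1/2}$. By duality and Poincaré's inequality on boxes, the mollification of $(1-P)\nabla\bar v$ has norm at most $R^{b-1/2+o(1)}\|\nabla\bar v\|$. Together with (6.5), this gives

$$\|\nabla v^*\|^2\le(1+o(1))\int\varphi(s_R)\,\sigma_R|\nabla v|^2,\qquad\|v-v^*\|^2\le R^{-b}H_R(v).$$

The function $v^*$ vanishes outside an $o(1)$-neighborhood of the Lipschitz domain $\Omega$. Rellich's theorem and weak lower semicontinuity prove (ii).

For (iii), we work in lattice units with $\hat f(x)=(R/\ell)f(\ell x/R)$. For a block $\Lambda$, let $p_\Lambda$ be the value of $\nabla\hat f$ at the center of its box. Let $j_\Lambda$ be the maximizer in (4.7) for $p_\Lambda$, and put $\chi_\Lambda=\sum_{a\in\Lambda}\chi_a$.

The Euler–Lagrange equation says that $\rho_\Lambda\sigma^{-1}j_\Lambda-\chi_\Lambda\nabla(p_\Lambda\cdot X)$ is orthogonal to all divergence-free fields on $\Lambda^+$. It therefore equals $\nabla\psi_\Lambda$ for some $\psi_\Lambda\in H_0^1(\Lambda^+)$. Define

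$$\hat f_R=\mathcal I\hat f+\sum_\Lambda\psi_\Lambda,\qquad f_R(x)=(\ell/R)\,\hat f_R(Rx/\ell).$$

Then $f_R$ is linear in $f$ and supported in an $o(1)$-neighborhood of the support of $f$. By (4.5),

$$\nabla\hat f_R=\sum_\Lambda\rho_\Lambda\sigma^{-1}j_\Lambda+O(R^{b-1+o(1)}g).$$

By (4.2), the remainder has macroscopic energy $o(1)$. For the main term, Jensen's inequality and the definition of $\mathcal G_R$ give

$$\int\sigma\Big|\sum_\Lambda\rho_\Lambda\sigma^{-1}j_\Lambda\Big|^2\le\sum_\Lambda|\Lambda|\,p_\Lambda\cdot\mathbf c(\Lambda)p_\Lambda\le(c_n+R^{-b/2})\sum_\Lambda|\Lambda||p_\Lambda|^2.$$

We multiply by $r_n(\ell/R)^N$ and use Proposition 5.1. The result is

$$\limsup H_R(f_R)\le\|\nabla f\|^2.\tag{6.6}$$

Next, $\int\sigma|\nabla\psi_\Lambda|^2\le R^{o(1)}$ in lattice units. By (4.3) and (6.3), $\|\psi_\Lambda-\bar\psi_\Lambda\|^2\le R^{2-2\theta+o(1)}$. By (4.1) and Friedrichs' inequality, $\|\bar\psi_\Lambda\|^2\le R^{o(1)}$. At most $O((R/\ell)^N)$ of the $\psi_\Lambda$ are nonzero, their supports have bounded overlap, and $\mathcal I\hat f-\hat f$ is bounded. Hence $\|f_R-f\|^2\le R^{-2\theta+o(1)}\le R^{-b}$.

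Finally, apply (ii) to $f_R$ with the functions $\varphi$ and $M-\varphi$, where $M>\max\varphi$. Together with (6.6), this proves the limit in (iii). ∎

### 6.3. Proof of Theorem 2.3.

*Step 1: the limit problem.* Define

$$\mathcal E_*(V)=\int_0^\infty\big(t^{1-2s_-}\|\partial_tV\|^2+t^{1-2s_c}\|\nabla_xV\|^2\big)\,dt.$$

The substitution $\tau=t^\nu/\nu$ turns this into $\nu^{1-2s_*}\int_0^\infty\tau^{1-2s_*}(\|\partial_\tau V\|^2+\|\nabla_xV\|^2)\,d\tau$. By the extension theorem [21], the minimum of the last integral among functions with trace $v$ is $d_{s_*}\|(-\Delta)^{s_*/2}v\|^2$. Thus

$$C_*^{-1}((-\Delta)^{-s_*}\mathsf z,\mathsf z)=\sup_V\{2(\mathsf z,V(0))-\mathcal E_*(V)\}.\tag{6.7}$$

Here $V$ ranges over functions of finite energy with $V(t)\in H_0^1(\Omega)$ for a.e. $t$.

The supremum is unchanged if we use only finite sums $V=\sum_if_i(x)\zeta_i(t)$ with $f_i\in C_c^\infty(\Omega)$ and $\zeta_i\in C_c^\infty[0,\infty)$. To see this, truncate the eigenfunction expansion of the maximizer and approximate each factor.

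*Step 2: recovery.* For such a sum, let $V_R=\sum_i(f_i)_R\,\zeta_i$. Then $V_R(0)\to V(0)$. Fix $t>0$ and take $\varphi(s)=t^{1-2s}$. By Proposition 6.1(iii), the horizontal energy at height $t$ tends to $t^{1-2s_c}\|\nabla_xV(t)\|^2$.

In the vertical energy we may replace $V_R$ by $V$, because $\pi_R\le R^{o(1)}$ and $\|(f_i)_R-f_i\|^2\le R^{-b}$. By (6.4), this energy tends to $t^{1-2s_-}\|\partial_tV(t)\|^2$.

Both energies are at most $C(t^{1-2s_-}+t^{1-2s_+})$ and vanish for large $t$. Dominated convergence gives $\mathcal E_R(V_R)\to\mathcal E_*(V)$.

*Step 3: compactness and lower bound.* Let $V_R\in C_c^\infty(\Omega\times[0,\infty))$ satisfy $\mathcal E_R(V_R)\le C$. We claim that, along a subsequence, $V_R(0)\to V(0)$ in $L^2$ for some $V$ with $\mathcal E_*(V)\le\liminf\mathcal E_R(V_R)$.

Set $Z_R(t)=P[\pi_RV_R(t)]/P\pi_R$. By (6.3),

$$\|Z_R(t)-V_R(t)\|\le R^{o(1)}\|V_R(t)-PV_R(t)\|.\tag{6.8}$$

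Summing (2.2) over boxes gives $\|V_R(0)-PV_R(0)\|^2\le R^{2b-2s_*+o(1)}$. Hence $Z_R(0)-V_R(0)\to0$.

Fix $T>0$. For $0<t\le T$, (6.4) gives $P[\pi_Rt^{2(s_R-s_-)}]\le P[\pi_RT^{2(s_R-s_-)}]=1+o(1)$. The Cauchy–Schwarz inequality on each box then yields

$$\int_0^Tt^{1-2s_-}\|\partial_tZ_R\|^2dt\le(1+o(1))\int_0^T\!\!\int_\Omega t^{1-2s_R}\pi_R|\partial_tV_R|^2.\tag{6.9}$$

Since $s_->0$, the maps $Z_R:[0,T]\to L^2(\mathbb R^N)$ are equicontinuous.

Every interval in $(0,\infty)$ contains heights $t_R$ at which $H_R(V_R(t_R))$ is bounded. By Proposition 6.1(i), (ii) and (6.8), the sequence $Z_R(t_R)$ is precompact. By equicontinuity, $Z_R(t)$ is then precompact for every $t\ge0$. The Arzelà–Ascoli theorem gives a subsequence with $Z_R\to V$ in $C([0,T];L^2)$ for every $T$. In particular, $V_R(0)\to V(0)$.

The lower bound for the vertical energy follows from (6.9). For the horizontal energy, fix $t>0$ such that $\liminf\int t^{1-2s_R}\sigma_R|\nabla_xV_R(t)|^2$ is finite. Along a subsequence realizing this lower limit, Proposition 6.1(i) and (6.8) give $V_R(t)\to V(t)$. By Proposition 6.1(ii), $V(t)\in H_0^1(\Omega)$ and the lower limit is at least $t^{1-2s_c}\|\nabla_xV(t)\|^2$. Fatou's lemma proves the claim.

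*Step 4: norm convergence.* Applied to functions of unit energy, Step 3 shows that $\|V(0)\|^2\le C\mathcal E_R(V)$ uniformly in $R$. Let $\mathsf z_R\rightharpoonup\mathsf z$ in $L^2(\Omega)$. Smooth almost-maximizers in (6.2) for $\mathsf z_R$ then have bounded energy. Step 3 bounds the upper limit of these suprema by (6.7), and Step 2 gives the matching lower limit. Therefore

$$(\kappa_R\mathsf S_R\mathsf z_R,\mathsf z_R)\to((-\Delta)^{-s_*}\mathsf z,\mathsf z).$$

Since $(-\Delta)^{-s_*}$ is compact, the quadratic form of $\kappa_R\mathsf S_R-(-\Delta)^{-s_*}$ tends to zero along every bounded sequence. This operator is self-adjoint, so its norm tends to zero. The realizations in $\mathcal G_R$ were arbitrary, and hence $\varepsilon_R\to0$.

The remaining assertions follow from $\|\mathsf S_R\|\le CR^2$ and the Borel–Cantelli lemma. ∎

## 7. Examples.

### 7.1. Example 1.

Attach independent, identically distributed variables $\xi_e\in[s_-,s_+]$, with essential infimum $s_-$, to the edges of $\mathbb Z^N$. Let $p_c$ be the critical probability of bond percolation. Suppose that there is $s_c$ with

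$$\mathbb P(\xi_e\le t)<p_c\ \text{ for }t<s_c,\qquad\mathbb P(\xi_e\le t)>p_c\ \text{ for }t>s_c.$$

This holds unless the distribution function equals $p_c$ on an interval.

At a vertex, let $s$ be the minimum of $\xi_e$ over the incident edges. At the center of each lattice face of dimension $1,\dots,N$, let $s$ be the maximum of $\xi_e$ over the edges of that face. Extend $s$ affinely on the simplices of the barycentric subdivision.

**Proposition 7.1.** *This field satisfies Assumption* 2.1 *for every $N\ge2$.*

*Proof.* Properties (A1) and (A2) are immediate. Call $e$ open if $\xi_e\le t$. Open edges lie in $\{s\le t\}$.

On each simplex, $s$ is smallest at the lattice vertex. Hence $\{s\le t\}\cap Q_{1/2}(v)$ is empty or star-shaped about $v\in\mathbb Z^N$. If $\{s\le t\}$ meets $Q_{1/2}(v)\cap Q_{1/2}(v')$ with $v\ne v'$, then all edges of the smallest face containing $v$ and $v'$ are open. Thus every path of diameter at least $\ell$ in $\{s\le t\}$ is joined, within this set and within distance $2$, to an open path of diameter at least $\ell-4$.

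For $t<s_c$, (A3) follows from the exponential decay of the radius of subcritical clusters [14, Chap. 5].

For $t>s_c$, we use the following fact [18, 19], [14, sect. 7.4]. With probability at least $1-Ce^{-c\lambda}$, the supercritical configuration in $Q_\lambda$ has a crossing cluster that contains every open path in $Q_\lambda$ of diameter at least $\lambda/10$. Taking $\lambda=\ell$ and $\lambda=5\ell$ gives (A3). ∎

For $N=2$ we have $p_c=1/2$ [14], so $s_c$ is the median of $\xi_e$. The uniform law on $[0.05,0.95]$, used in [2, sect. 7.2], has mean $1/2$ but gives $s_*=1/11$.

In any dimension $N\ge2$, let $\xi_e=s_-$ with probability $p>0$ and $\xi_e=s_+$ otherwise. Then

$$s_*=s_-\ \text{ if }p>p_c,\qquad s_*=\frac{s_-}{1+s_--s_+}\ \text{ if }p<p_c.$$

The effective order is constant on each side of the percolation threshold and jumps across it.

### 7.2. Example 2.

Assumption 2.1 also admits deterministic periodic fields. The function $\psi(x)=(2\operatorname{dist}(x,\mathbb Z^N))^N$ is uniformly distributed on $[0,1]$ over a period cell. The values of

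$$s^{(1)}=0.05+0.9\,\psi,\qquad s^{(2)}=0.95-0.9\,\psi$$

are therefore both uniformly distributed on $[0.05,0.95]$.

For $0.05<t<0.95$, the set $\{s^{(1)}\le t\}$ is a union of disjoint cubes, while $\{s^{(2)}\le t\}$ is the connected complement of such a union. Thus (A3) holds with $s_c=0.95$ and $s_c=0.05$, respectively. The effective orders are $1/2$ and $1/20$. No rule that uses only the distribution of the exponent's values can predict the effective order.

## 8. Conclusion.

Under Assumption 2.1, a medium with a random exponent field behaves on large scales as a fractional Laplacian of the single deterministic order $s_-/(1+s_--s_c)$. The exponent to use in a macroscopic model therefore depends on the connectivity of the medium as well as on its values. For the risk measures of Theorem 3.1, the risk-averse control problem reduces in the limit to the deterministic problem of that order.

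Our proof gives no rate for $\varepsilon_R$. It does not treat discontinuous fields, laws without cubic symmetry, or exponents that approach $0$ or $1$. It also leaves open the critical two-valued medium $p=p_c$ of section 7.1, which Proposition 7.1 does not cover.

## REFERENCES

[1] V. Ambegaokar, B. I. Halperin, and J. S. Langer, *Hopping conductivity in disordered systems*, Phys. Rev. B, 4 (1971), pp. 2612–2620.

[2] H. Antil, D. P. Kouri, and J. Pfefferer, *Risk-averse control of fractional diffusion with uncertain exponent*, SIAM J. Control Optim., 59 (2021), pp. 1161–1187.

[3] H. Antil and E. Otárola, *A FEM for an optimal control problem of fractional powers of elliptic operators*, SIAM J. Control Optim., 53 (2015), pp. 3432–3456.

[4] H. Antil and C. N. Rautenberg, *Sobolev spaces with non-Muckenhoupt weights, fractional elliptic operators, and applications*, SIAM J. Math. Anal., 51 (2019), pp. 2479–2503.

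[5] S. Armstrong and P. Dario, *Elliptic regularity and quantitative homogenization on percolation clusters*, Comm. Pure Appl. Math., 71 (2018), pp. 1717–1849.

[6] S. Armstrong and T. Kuusi, *Renormalization group and elliptic homogenization in high contrast*, arXiv:2405.10732, 2024.

[7] S. Armstrong, T. Kuusi, and A. Loher, *Homogenization at a polynomial scale in high contrast*, arXiv:2609.27647, 2026.

[8] S. Armstrong and C. K. Smart, *Quantitative stochastic homogenization of convex integral functionals*, Ann. Sci. Éc. Norm. Supér., 49 (2016), pp. 423–481.

[9] L. Caffarelli and L. Silvestre, *An extension problem related to the fractional Laplacian*, Comm. Partial Differential Equations, 32 (2007), pp. 1245–1260.

[10] A. N. Ceretani and C. N. Rautenberg, *The spatially variant fractional Laplacian*, arXiv:2106.11471, 2021.

[11] J. Černý, *Critical path analysis for continuum percolation*, Ann. Inst. H. Poincaré Probab. Statist., 40 (2004), pp. 661–675.

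[12] X. Chen, Z.-Q. Chen, T. Kumagai, and J. Wang, *Homogenization of symmetric stable-like processes in stationary ergodic medium*, arXiv:2003.08581, 2020.

[13] B. Franke, *The scaling limit behaviour of periodic stable-like processes*, Bernoulli, 12 (2006), pp. 551–570.

[14] G. Grimmett, *Percolation*, 2nd ed., Springer, Berlin, 1999.

[15] Q. Huang, J. Duan, and R. Song, *Homogenization of non-symmetric jump processes*, arXiv:1812.11624.

[16] M. Kassmann, A. Piatnitski, and E. Zhizhina, *Homogenization of Lévy-type operators with oscillating coefficients*, arXiv:1807.04371, 2018.

[17] S. M. Kozlov, *Geometric aspects of averaging*, Russian Math. Surveys, 44 (1989), pp. 91–144.

[18] M. D. Penrose and A. Pisztora, *Large deviations for discrete and continuous percolation*, Adv. in Appl. Probab., 28 (1996), pp. 29–52.

[19] A. Pisztora, *Surface order large deviations for Ising, Potts and percolation models*, Probab. Theory Related Fields, 104 (1996), pp. 427–466.

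[20] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl., 112 (1989), pp. 189–193.

[21] P. R. Stinga and J. L. Torrea, *Extension problem and Harnack's inequality for some fractional operators*, Comm. Partial Differential Equations, 35 (2010), pp. 2092–2122.

[22] C. J. Weiss, B. G. van Bloemen Waanders, and H. Antil, *Fractional operators applied to geophysical electromagnetics*, Geophys. J. Int., 220 (2020), pp. 1242–1259.
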